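\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}

\newcommand{\Sym}{\mathcal S}
\newcommand{\PD}{\mathcal S^{++}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ls}{L^\star}
\newcommand{\ps}{p^\star}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\title{A short proof of strong consistency and the Berry--Esseen bound for maximum likelihood estimators of determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

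\begin{abstract}
Hu and Shi showed that the maximum likelihood estimator of the kernel of a finite determinantal point process is strongly consistent and, for an irreducible kernel, satisfies a Berry--Esseen bound of order $n^{-1/4}$. We give a short proof of both results. It needs no compactness hypothesis and yields the optimal order $n^{-1/2}$. The main observation is that the region where a quadratic remainder is too small to change a linear inequality is a union of two balls. Apart from textbook facts, we use only the Berry--Esseen theorem for sums of independent vectors.
\end{abstract}

\section{Introduction}

Determinantal point processes (DPPs) are random sets whose probabilities are given by principal minors of a kernel. They originate in Macchi's work on fermions \cite{Mac75}, and they serve in machine learning as models of diverse subsets \cite{KT12}. In such applications the kernel $\Ls$ must be estimated from $n$ observed sets.

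The distribution determines $\Ls$ up to conjugation by a diagonal sign matrix \cite[Theorem 4.1]{Kul12}. Brunel, Moitra, Rigollet and Urschel \cite{BMRU17} proved that the maximum likelihood estimator (MLE) is consistent in probability up to this ambiguity. For irreducible $\Ls$ they also proved that the Fisher information is invertible and the MLE is asymptotically normal. Hu and Shi \cite[Theorems 3.3 and 3.5]{HS23} added almost sure convergence and a Berry--Esseen bound of order $n^{-1/4}$, the latter assuming that the estimator lies in a fixed compact set. Their first proof combines Wald's covering argument with a localization from \cite{BMRU17}. Their second starts from the asymptotic expansion of $M$-estimators and estimates moments of the estimator and of the remainder. Gouri\'eroux and Lu \cite{GL26} have since proved strong consistency for possibly nonsymmetric kernels, on a compact parameter space.

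We reprove both theorems of Hu and Shi. The argument has three parts.
\begin{enumerate}
\item[(i)] Consistency is deterministic. One inequality shows that the MLE is near the true kernel whenever the observed frequencies are near the true probabilities. No covering or prior localization is needed. This is the approach of Rao \cite{Rao57} and Birch \cite{Bir64} to multinomial models.
\item[(ii)] The Berry--Esseen theorem for sums, which \cite{HS23} applies to the linear part of the MLE, also controls the remainder. For each coordinate, the remainder is harmless when the frequency vector lies in one of two balls. We need no moment of the estimator and no previous limit theorem for it, and the rate becomes $n^{-1/2}$.
\item[(iii)] Identifiability and invertibility of the Fisher information, both quoted in \cite{HS23}, follow from a single bilinear lemma. Its use of shortest paths comes from the proof of \cite[Theorem 8]{BMRU17}.
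\end{enumerate}

The rate $n^{-1/2}$ is the one that general theory predicts. Writing an estimator as a smooth function of sample means through the implicit function theorem is classical; see Bhattacharya and Ghosh \cite{BG78}. Chen and Shao \cite{CS07} compare a nonlinear statistic with its linear part by bounding the probability that the latter is close to the threshold. Pinelis and Molzon \cite{PM16} do so with the same quadratic majorant that we use, and Pinelis \cite{Pin17} applies their result to scalar MLEs. Vector statistics are treated in \cite{SZ22,CYZ26}. The bounds in this line of work rest on Stein's method, whereas plain truncation of the remainder loses a logarithm, as noted in \cite{PM16}. Our contribution is to replace this step by the two-ball argument in (ii), together with the joint proof in (iii).

Section 2 contains the algebra and the one quoted theorem. Section 3 proves the two main results. Section 4 shows by small examples that neither the exponent nor the dependence of the constant on $\Ls$ can be dispensed with, and Section 5 concludes.

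\section{Preliminary}

Let $\Sym$ be the space of real symmetric $N\times N$ matrices, with inner product $\langle A,B\rangle=\operatorname{Tr}(AB)$ and norm $\|\cdot\|_F$. Let $\PD$ be the open cone of positive definite matrices, and let $\cD$ be the group of diagonal matrices with diagonal entries $\pm1$. For $J\subseteq[N]=\{1,\dots,N\}$, the subscript $J$ denotes a principal submatrix or a subvector, with $\det L_\emptyset=1$.

For $L\in\PD$, the law $\mathrm{DPP}(L)$ gives the set $J$ the probability $p_J(L)=\det L_J/\det(I+L)$. These probabilities are positive, smooth in $L$, and unchanged by $L\mapsto DLD$ for $D\in\cD$. They determine the principal minors through
\begin{equation}\label{minor}
\det L_J=p_J(L)/p_\emptyset(L).
\end{equation}
The graph of a symmetric matrix $A$ joins $i\ne j$ when $A_{ij}\neq0$. The matrix is \emph{irreducible} if this graph is connected.

\begin{lemma}\label{path}
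Let $A$ be positive definite and irreducible. If $u_J^T(A_J)^{-1}v_J=0$ for every nonempty $J$, then $u=0$ or $v=0$.
\end{lemma}

\begin{proof}
Otherwise, let $J=\{j_1,\dots,j_r\}$ be a shortest path from the support of $u$ to the support of $v$, where $r=1$ is allowed. By minimality, $A_J$ is tridiagonal in this order, $u_J$ is supported at $j_1$, and $v_J$ is supported at $j_r$. Cramer's rule gives
\[
u_J^T(A_J)^{-1}v_J=(-1)^{r-1}u_{j_1}v_{j_r}\,\frac{A_{j_1j_2}\cdots A_{j_{r-1}j_r}}{\det A_J}\ne0.\qedhere
\]
\end{proof}

The following facts are known \cite{Kul12,BMRU17}. We prove them together.

\begin{proposition}\label{rigid}
Let $L\in\PD$ and $M,H\in\Sym$.
\begin{enumerate}
\item[(a)] If $\det M_J=\det L_J$ for all $J$, then $M=DLD$ for some $D\in\cD$.
\item[(b)] If $L$ is irreducible and $\frac{d}{dt}\det(L+tH)_J\big|_{t=0}=0$ for all $J$, then $H=0$.
\end{enumerate}
\end{proposition}

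\begin{proof}
The minors of size one and two give $H_{ii}=0$, $M_{ii}=L_{ii}$ and $|M_{ij}|=|L_{ij}|$. This settles $N=1$. It also shows that $M$ and $L$ have the same graph, so in (a) we may treat each component separately and assume that $L$ is irreducible.

For $N\ge2$, relabel so that $N$ is a leaf of a spanning tree. Then $A=L_{[N-1]}$ is irreducible. By induction, after conjugating $M$ by an element of $\cD$, we have
\[
L=\begin{pmatrix}A&y\\y^T&a\end{pmatrix},\qquad
M=\begin{pmatrix}A&x\\x^T&a\end{pmatrix},\qquad
H=\begin{pmatrix}0&h\\h^T&0\end{pmatrix},\qquad y\ne0.
\]
For nonempty $J\subseteq[N-1]$, Schur's formula reads $\det L_{J\cup\{N\}}=(a-y_J^T(A_J)^{-1}y_J)\det A_J$. The hypotheses of (a) and (b) therefore give, respectively,
\[
(x-y)_J^T(A_J)^{-1}(x+y)_J=0\qquad\text{and}\qquad h_J^T(A_J)^{-1}y_J=0 .
\]
Lemma \ref{path} yields $x=\pm y$ and $h=0$. If $x=-y$, conjugate $M$ by $\operatorname{diag}(1,\dots,1,-1)$.
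\end{proof}

Like \cite{HS23}, we quote the Berry--Esseen theorem for sums; see Bentkus \cite{Ben05}. The constant below, whose value is immaterial here, is from Rai\v c \cite[Theorem 1.1]{Rai19}.

\begin{theorem}\label{sums}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ centered vectors with identity covariance in an $m$-dimensional Euclidean space, and let $G$ be standard Gaussian in that space. For every convex Borel set $A$,
\[
\Big|\PP\Big(\frac1{\sqrt n}\sum_{i=1}^n\xi_i\in A\Big)-\PP(G\in A)\Big|
\le\Delta_n:=\frac{(42m^{1/4}+16)\,\E|\xi_1|^3}{\sqrt n}.
\]
\end{theorem}

\section{Maximum likelihood estimator of DPPs}

Fix $\Ls\in\PD$, put $\ps=p(\Ls)$, and let $Z_1,Z_2,\dots$ be independent with law $\mathrm{DPP}(\Ls)$. Let $\hat p_J$ be the frequency of $J$ among $Z_1,\dots,Z_n$. For vectors $q,u\in\R^{2^N}$ indexed by the subsets of $[N]$, set
\[
\Phi_q(L)=\sum_Jq_J\log p_J(L),\qquad |u|^2=\sum_J\frac{u_J^2}{\ps_J}.
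\]
Thus $n\Phi_{\hat p}$ is the log-likelihood.

\begin{definition}
The estimator $\hat L_n$ is any $\PD$-valued function of the sample that maximizes $\Phi_{\hat p}$ over $\PD$ whenever the maximum is attained. Its aligned version $\tilde L_n$ is a matrix closest to $\Ls$ among $D\hat L_nD$, $D\in\cD$. Hence
\[
\|\tilde L_n-\Ls\|_F=\ell(\hat L_n,\Ls),\qquad\text{where}\quad
\ell(L,\Ls)=\min_{D\in\cD}\|L-D\Ls D\|_F .
\]
\end{definition}

Derivatives in $L$ are taken in $\Sym$. Define the scores $s_J=\nabla\log p_J(\Ls)\in\Sym$ and the Fisher information $\cI=\sum_J\ps_J\,s_J\otimes s_J$, which is an operator on $\Sym$.

\begin{lemma}\label{fisher}
We have $\nabla\Phi_{\ps}(\Ls)=\sum_J\ps_Js_J=0$ and $\nabla^2\Phi_{\ps}(\Ls)=-\cI$. If $\Ls$ is irreducible, then $\cI$ is positive definite.
\end{lemma}

\begin{proof}
For the identities, differentiate $\sum_Jp_J(L)=1$ once and twice. Suppose that $\langle H,\cI H\rangle=\sum_J\ps_J\langle s_J,H\rangle^2=0$. Then every $p_J$ has zero derivative at $\Ls$ in the direction $H$. By \eqref{minor} so does every principal minor, and Proposition \ref{rigid}(b) gives $H=0$.
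\end{proof}

\subsection{Strong consistency}

\begin{theorem}\label{cons}
Let $\Ls\in\PD$. For each $\eta>0$ there is $\delta>0$, independent of $n$, such that whenever $|\hat p-\ps|\le\delta$, the likelihood attains its maximum and $\ell(\hat L_n,\Ls)\le\eta$. In particular, $\ell(\hat L_n,\Ls)\to0$ almost surely.
\end{theorem}

\begin{proof}
If $q$ is a probability vector and $\Phi_q(L)\ge\Phi_q(\Ls)$, then, with $0\log0=0$,
\begin{equation}\label{hell}
\sum_J\Big(\sqrt{q_J}-\sqrt{p_J(L)}\Big)^2
\le\sum_Jq_J\log\frac{q_J}{p_J(L)}
\le\sum_Jq_J\log\frac{q_J}{\ps_J}
\le|q-\ps|^2 .
\end{equation}
The outer inequalities follow from $2(1-t^{-1/2})\le\log t\le t-1$.

Consider any sequence of such pairs $(q,L)$ with $q\to\ps$. Then $p(L)\to\ps$ by \eqref{hell}, so the principal minors of $L$ tend to those of $\Ls$ by \eqref{minor}. In particular $\|L\|_F\le\operatorname{Tr}L$ stays bounded. By Proposition \ref{rigid}(a), each limit point has the form $D\Ls D$. Hence $\ell(L,\Ls)\to0$.

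It follows that, for some $\delta>0$, all such pairs with $|q-\ps|\le\delta$ have $L$ in the set $K=\{L\in\Sym:\ell(L,\Ls)\le\eta\}$. We may assume $\eta<\lambda_{\min}(\Ls)$. Then $K$ is a compact subset of $\PD$ containing $\Ls$, so $\Phi_q$ attains its global maximum, and does so only in $K$. Finally, $\hat p\to\ps$ almost surely by the strong law of large numbers.
\end{proof}

\subsection{Berry--Esseen theorem}

Let $\Gamma$ be a standard Gaussian element of $\Sym$, and put
\[
T_n=\sqrt n\,\cI^{1/2}(\tilde L_n-\Ls).
\]
In \cite{HS23} the operator $\cI^{1/2}$ is written $(-V(\Ls))^{-1/2}$, where $V(\Ls)$ is the inverse of $\nabla^2\Phi_{\ps}(\Ls)$.

\begin{theorem}\label{BE}
Let $\Ls\in\PD$ be irreducible. There is a constant $C=C(\Ls)$ such that, for every $n\ge1$ and every intersection $B$ of $k\ge1$ open half-spaces of $\Sym$,
\[
|\PP(T_n\in B)-\PP(\Gamma\in B)|\le\frac{Ck}{\sqrt n}.
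\]
In particular, with matrices compared entrywise,
\begin{equation}\label{orthant}
\sup_{x\in\R^{N\times N}}|\PP(T_n<x)-\PP(\Gamma<x)|\le\frac{CN^2}{\sqrt n}.
\end{equation}
\end{theorem}

\begin{proof}
Put $Y=\sqrt n(\hat p-\ps)$ and $\Lambda y=\cI^{-1/2}\sum_Jy_Js_J$.

\medskip\noindent{\bf Step 1: linearization.}
The map $(q,L)\mapsto\nabla\Phi_q(L)$ is smooth. By Lemma \ref{fisher}, it vanishes at $(\ps,\Ls)$, where its derivative in $L$ is the invertible operator $-\cI$. By the implicit function theorem, its zeros near that point form the graph of a smooth function $L=g(q)$, with
\[
g(\ps)=\Ls,\qquad dg(\ps)u=\cI^{-1}\sum_Ju_Js_J .
\]
Fix a small enough $\delta>0$. If $|\hat p-\ps|\le\delta$, Theorem \ref{cons} shows that $\tilde L_n$ maximizes $\Phi_{\hat p}$ and is close to $\Ls$, so $\tilde L_n=g(\hat p)$. Taylor's formula now gives a constant $c=c(\Ls)>0$ such that, with $\varepsilon=c/\sqrt n$,
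\begin{equation}\label{lin}
\|T_n-\Lambda Y\|_F\le\varepsilon|Y|^2\qquad\text{whenever }|Y|\le\delta\sqrt n .
\end{equation}

\medskip\noindent{\bf Step 2: the linear term.}
Equip $\cH=\{u:\sum_Ju_J=0\}$, of dimension $m=2^N-1$, with the Euclidean norm $|\cdot|$ defined above. We have $Y=n^{-1/2}\sum_i\xi_i$, where $\xi_i=e_{Z_i}-\ps\in\cH$ and the $e_J$ are the coordinate vectors. The $\xi_i$ are bounded and centered. They have identity covariance, because the inner product of $\xi_1$ with $u\in\cH$ is $u_{Z_1}/\ps_{Z_1}$, whose second moment is $|u|^2$. So Theorem \ref{sums} applies to $Y$, with $G$ standard Gaussian in $\cH$.

The vector $\Lambda\xi_1=\cI^{-1/2}s_{Z_1}$ has identity covariance in $\Sym$. Therefore $\Lambda G$ has the law of $\Gamma$. Since $\{y\in\cH:\Lambda y\in B\}$ is convex,
\begin{equation}\label{linear}
|\PP(\Lambda Y\in B)-\PP(\Gamma\in B)|\le\Delta_n .
\end{equation}

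\medskip\noindent{\bf Step 3: the remainder.}
Write $B=\bigcap_{j=1}^k\{M:\langle a_j,M\rangle<t_j\}$ with $\|a_j\|_F=1$, and put $f_j(y)=\langle a_j,\Lambda y\rangle$. If exactly one of $T_n$ and $\Lambda Y$ belongs to $B$, then some $t_j$ lies between $\langle a_j,T_n\rangle$ and $f_j(Y)$. By \eqref{lin}, either $|Y|>\delta\sqrt n$ or $Y$ belongs to
\[
R_j=\{y\in\cH:|f_j(y)-t_j|\le\varepsilon|y|^2\}.
\]
The complement of $R_j$ is the disjoint union of
\[
\{y:\varepsilon|y|^2<f_j(y)-t_j\}\qquad\text{and}\qquad\{y:\varepsilon|y|^2<t_j-f_j(y)\}.
\]
Each of these sets is an open ball or is empty. Applying Theorem \ref{sums} to both gives
\begin{equation}\label{balls}
\PP(Y\in R_j)\le\PP(G\in R_j)+2\Delta_n .
\end{equation}

Since $f_j(G)$ has variance one, it is the first coordinate of $G$ in some orthonormal basis. Append two independent standard normal coordinates to $G$, which can only increase its norm. Write the resulting vector as $\rho\Theta$, where $\Theta$ is uniform on the unit sphere of $\R^{m+2}$ and independent of the length $\rho$. The density of $\Theta_1$ is proportional to $(1-\theta^2)^{(m-1)/2}$ on $[-1,1]$, so it is bounded by a constant $\kappa_m$. Conditioning on $\rho$, we get
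\begin{equation}\label{gauss}
\PP(G\in R_j)\le\PP\big(|\Theta_1-t_j/\rho|\le\varepsilon\rho\big)\le2\kappa_m\varepsilon\,\E\rho .
\end{equation}

Finally, $\E|Y|^2=m$. Chebyshev's inequality and \eqref{linear}--\eqref{gauss} yield
\[
|\PP(T_n\in B)-\PP(\Gamma\in B)|
\le\frac m{\delta^2n}+\Delta_n+2k\big(\Delta_n+\kappa_m\varepsilon\,\E\rho\big)
\le\frac{Ck}{\sqrt n}.\qedhere
\]
\end{proof}

\begin{remark}
Theorem \ref{cons} contains \cite[Theorem 3.3]{HS23}. The bound \eqref{orthant} implies both the asymptotic normality and the Berry--Esseen bound of \cite[Theorems 3.4 and 3.5]{HS23}. Three points in the formulation of the latter deserve comment.
\begin{enumerate}
\item[(a)] Since $T_n$ is symmetric, the standard Gaussian matrix there must be understood as an element of $\Sym$. Theorem \ref{BE} allows arbitrary half-spaces, so it covers every choice of linear coordinates on $\Sym$.
\item[(b)] Hu and Shi assume that $\tilde L_n$ lies in the set $E_{\alpha,\beta}$ of kernels $L$ for which $L(I+L)^{-1}$ has spectrum in $[\alpha,\beta]\subset(0,1)$. We do not need this. One may also read their assumption as maximizing over $E_{\alpha,\beta}$, or as conditioning on $\tilde L_n\in E_{\alpha,\beta}$, with $\Ls$ interior to that set. By Theorem \ref{cons} and Chebyshev's inequality, outside an event of probability $O(1/n)$ global maximizers exist and all lie in $E_{\alpha,\beta}$. So \eqref{orthant} holds under both readings, with $C$ depending also on $\alpha$ and $\beta$.
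\item[(c)] They describe their constant as depending on $\alpha,\beta$ and proportional to $N^2$. In their proof, as in ours, it also depends on $\Ls$, and through $\Ls$ on $N$. Section 4 shows that dependence on $\Ls$ is unavoidable. For $n\ge C^4$, the right side of \eqref{orthant} is at most $N^2n^{-1/4}$, with no further factor.
\end{enumerate}
\end{remark}

\section{One-by-one and two-by-two kernels}

The two examples below are not needed for the proofs. Write $d_n(\Ls)$ for the left side of \eqref{orthant}.

For $N=1$, the estimator equals $\hat p_{\{1\}}/\hat p_\emptyset$ when both frequencies are positive. The mode of the binomial law gives $T_n$ an atom of mass at least a constant times $n^{-1/2}$ for large $n$. Since $d_n(\Ls)$ is at least half that mass, the exponent $1/2$ cannot be improved in general.

For $N=2$, take
\[
\Ls_b=\begin{pmatrix}1&b\\b&1\end{pmatrix},\qquad 0<b\le\tfrac12 .
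\]
These kernels are irreducible and interior to $E_{1/4,3/4}$. As $b\to0$, their information operators $\cI_b$ converge to the information operator $\cI_0$ of the identity kernel, so $\cI_b^{1/2}\to\cI_0^{1/2}$. All scores at the identity are diagonal matrices. Hence the range of $\cI_0^{1/2}$ consists of diagonal matrices.

Now fix $n$. The estimator $\hat L_n$ takes finitely many values, which do not depend on $b$, so $\tilde L_n-\Ls_b$ stays bounded. Therefore $(T_n)_{12}\to0$ uniformly over samples as $b\to0$, while $\Gamma_{12}$ is a nondegenerate centered Gaussian. Taking $x_{12}=x_{21}$ small and positive, and letting $x_{11},x_{22}\to\infty$, we obtain
\[
\liminf_{b\to0}d_n(\Ls_b)\ge\tfrac12\qquad\text{for every }n .
\]
Thus no bound that tends to zero with $n$ can depend on $\alpha$, $\beta$ and $N$ alone.

\section{Conclusion}

Near the true probabilities, the MLE is continuous in the observed frequencies up to signs, and it is smooth in them when $\Ls$ is irreducible. Continuity at $\ps$ turns the strong law into strong consistency. Smoothness reduces the Berry--Esseen bound to the theorem for sums, applied to one polyhedron and $2k$ balls. The determinantal structure enters only through \eqref{minor}, positive definiteness and Proposition \ref{rigid}. The constant $C(\Ls)$ is not explicit, since $\delta$ comes from a compactness argument.

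\end{document}
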